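# An Upper Bound Theorem for Nondegenerate Stationary Points of Minimax Problems

Claude

*Autonomous unpublished manuscript*

We study the maximum of $C^2$ functions on $\mathbb R^n$ that depend, in a Lipschitz way, on an index from a compact metric space of packing dimension $s$. A stationary point is called nondegenerate if the Hessian of the Lagrangian is nonsingular on the critical subspace and the supporting indices satisfy a quadratic growth condition. Such points are shown to form a set of packing dimension at most $\lceil n/2\rceil s$, and their values a set of packing dimension at most $\lceil n/2\rceil s/2$. The factor $\lceil n/2\rceil$ is best possible for every $n$, and neither nondegeneracy requirement can be omitted from the first bound. For $n\ge5$, the nondegenerate stationary values always have measure zero precisely when $s<2/\lceil n/2\rceil$. For nonfocal critical values of Euclidean distance functions in even dimension $n\ge6$, the exact threshold is $4/n$.

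Key words: *Minimax problem, stationary point, packing dimension, upper bound theorem, distance function, constraint qualification.*

AMS subject classification: Primary: 49 K 35; Secondary: 90 C 34, 28 A 78, 58 K 05

## 1. Introduction

Let $U\subset\mathbb R^n$ be open, let $(Q,\rho)$ be a compact metric space, and let $f_\alpha$ $(\alpha\in Q)$ be smooth functions on $U$. Consider the problem

$$(P)\qquad \text{minimize } F(x):=\max_{\alpha\in Q}f_\alpha(x),\quad x\in U.$$

Write $Q_0(x)$ for the set of indices at which the maximum is attained. Every local minimizer is *stationary*, that is,

$$\max_{\alpha\in Q_0(x)}\langle\nabla f_\alpha(x),v\rangle\ge0\quad(\forall v\in\mathbb R^n).\tag{1.1}$$

This condition is classical [6]. Luu and Oettli [12] extended it to nonsmooth functions with an arbitrary compact index set. Their multiplier rule for a constraint $F(x)\le t$ requires a qualification, which holds wherever (1.1) fails. The size of the set described by (1.1) therefore measures how selective the optimality condition is. The size of its image under $F$ controls the set of levels $t$ at which the qualification may be lost.

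For sufficiently smooth data, the stationary values have measure zero when $Q$ is countable or a compact manifold [1], [2], [16]. General compact sets behave differently, already for $f_\alpha(x)=-|x-\alpha|^2$ with $Q\subset\mathbb R^n$. In that case Ferry [9] proved that the stationary values have measure zero if $n\le3$, and that they may fill an interval if $n\ge4$. Fu [10] showed that they have zero $(n-1)/2$-dimensional Hausdorff measure, and Rataj and Zajíček [14], [15] extended and refined these results. None of these estimates involves the size of $Q$.

For the distance from $N$ points in $\mathbb R^n$, on the other hand, the dependence on $Q$ is known. McMullen's upper bound theorem [13] gives $O(N^{\lceil n/2\rceil})$ stationary points, and this order is attained [7].

The aim of this paper is to prove a counterpart of that bound for infinite index sets and nonlinear data. A stationary point may need $n+1$ active indices, which suggests the bound $(n+1)\dim Q$. We show that the sharp bound for nondegenerate stationary points is

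$$\lceil n/2\rceil\,\dim_P Q,$$

where $\dim_P$ is packing dimension. Counting faces for finite subfamilies does not give this, since the maximum of $N$ polynomials of bounded degree can have of the order of $N^n$ vertices (see [17]). The proof shows instead that, at each scale, a point supported by $k+1$ indices is almost determined by $n-k$ of them.

Section 2 contains the general bounds, together with examples showing the need for the hypotheses. Section 3 proves sharpness. Section 4 treats distance functions and a program with distance constraints. There the only hypothesis left is the absence of focal points. We remove it for $n\le3$; whether it can be removed for $n\ge4$ remains open.

## 2. General Dimension Bounds

Let $N(A,\delta)$ be the least number of sets of diameter at most $\delta$ that cover $A$. The upper box dimension of $A$ is $\limsup_{\delta\downarrow0}\log N(A,\delta)/\log(1/\delta)$. The packing dimension $\dim_PA$ is the infimum of all $a$ such that $A$ is a countable union of sets of upper box dimension at most $a$. It dominates the Hausdorff dimension (see [8]). Throughout, $s:=\dim_PQ<\infty$, and we impose the following

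**Assumption 2.1:** *The functions $f_\alpha$ are of class $C^2$, and for every closed ball $B\subset U$ there is $\Lambda$ such that*

$$\|f_\alpha-f_\beta\|_B\le\Lambda\rho(\alpha,\beta)\quad(\forall\alpha,\beta\in Q).$$

*Here $\|g\|_B$ is the largest of the suprema of $|g|$, $|\nabla g|$ and $\|\nabla^2g\|$ on $B$.*

The family is then compact in $C^2(B)$, so its Hessians are uniformly bounded and equicontinuous on $B$. We use the following notions.

(a) A *multiplier of order $k$* at $x$ consists of indices $\alpha_1,\dots,\alpha_{k+1}\in Q_0(x)$ with affinely independent gradients at $x$, and numbers $\lambda_i>0$, such that

$$\sum_i\lambda_i=1,\qquad\sum_i\lambda_i\nabla f_{\alpha_i}(x)=0.$$

By separation and Carathéodory's theorem, $x$ is stationary if and only if it has a multiplier of some order $k\le n$.

(b) The *critical subspace* and the *Hessian* of the multiplier are

$$T:=\{v\mid\langle\nabla f_{\alpha_i}(x),v\rangle=0\ \forall i\},\qquad H:=\sum_i\lambda_i\nabla^2f_{\alpha_i}(x).$$

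Thus $\dim T=n-k$.

(c) An index $\alpha\in Q_0(x)$ satisfies the *growth condition* at $x$ if, for some $\varepsilon>0$,

$$f_\beta(x)\le F(x)-\varepsilon\rho(\alpha,\beta)^2\quad\text{whenever }\rho(\alpha,\beta)\le\varepsilon.\tag{2.1}$$

(d) A multiplier is *nondegenerate* if the quadratic form $H$ is nonsingular on $T$ and all $\alpha_i$ satisfy the growth condition. It is *concave* if $H$ is negative definite on $T$.

The indices are held fixed in the definition of $H$, so nondegenerate points need not be isolated.

Let $\Sigma_k$ be the set of points having a nondegenerate multiplier of order $k$. Let $\Sigma_{k,q}$ be the set of points having a concave multiplier of order $k$ in which at most $q$ indices violate the growth condition. At each point of the set under consideration we fix one such multiplier, with data $\alpha_i(x)$, $\lambda_i(x)$, $T(x)$, $H(x)$. For two points $x,y$ of this set in a ball $B$, put

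$$g^i_{xy}:=f_{\alpha_i(y)}-f_{\alpha_i(x)},\qquad\Delta_i(x,y):=g^i_{xy}(y)-g^i_{xy}(x),\qquad\rho_i(x,y):=\rho(\alpha_i(x),\alpha_i(y)).$$

The indices are active, so $g^i_{xy}(x)\le0\le g^i_{xy}(y)$. Consequently

$$\max\{-g^i_{xy}(x),\,g^i_{xy}(y)\}\le\Delta_i(x,y)\le\Lambda\rho_i(x,y)|x-y|.\tag{2.2}$$

We first make the hypotheses uniform. The first inequality in (2.3) below goes back to Ferry [9], and (2.5) is the usual consequence of quadratic growth (see [4]).

**Lemma 2.2:** *Let $s'>s$. Each of $\Sigma_k$ and $\Sigma_{k,q}$ is a countable union of sets $\Gamma$ with the following properties. The set $\Gamma$ lies in a closed ball $B\subset U$, and there are $L\ge\max\{1,\Lambda\}$ and $J\subset\{1,\dots,k+1\}$ such that, for all $x,y\in\Gamma$ and $0<\delta\le1$,*

$$|F(y)-F(x)|\le L|y-x|^2,\qquad\operatorname{dist}(y-x,T(x))\le L|y-x|^2,\tag{2.3}$$

$$\max_i\Delta_i(x,y)\ge|y-x|^2/L,\tag{2.4}$$

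$$\rho_i(x,y)\le L|y-x|\quad(\forall i\notin J),\tag{2.5}$$

$$N(\alpha_i(\Gamma),\delta)\le L\delta^{-s'}\quad(\forall i).\tag{2.6}$$

*Here $J=\emptyset$ for $\Sigma_k$, and $|J|\le q$ for $\Sigma_{k,q}$.*

**Proof:** Let $P_x$ be the orthogonal projection onto $T(x)$. Each point $x$ admits a rational $\varepsilon>0$ such that:

1) $\lambda_i(x)\ge\varepsilon$ for all $i$, and $\max_i|\langle\nabla f_{\alpha_i(x)}(x),v\rangle|\ge\varepsilon\operatorname{dist}(v,T(x))$ for all $v$;

2) (2.1) holds for each $\alpha_i(x)$ satisfying the growth condition;

3) for $v\in T(x)$, we have $|P_xH(x)v|\ge\varepsilon|v|$ in the nondegenerate case and $\langle H(x)v,v\rangle\le-\varepsilon|v|^2$ in the concave case.

After a countable splitting we may fix $\varepsilon$, the ball $B$, and the set $J$ of those $i$ for which growth fails. We may also suppose that each $\alpha_i(\Gamma)$ has upper box dimension less than $s'$, which gives (2.6). Constants $C$ depend only on these data. A further finite splitting makes the diameters of $\Gamma$, $\alpha_i(\Gamma)$ and $\lambda_i(\Gamma)$ as small as needed.

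Put $\ell_x:=\sum_i\lambda_i(x)f_{\alpha_i(x)}$. Then $\ell_x\le F$, $\ell_x(x)=F(x)$ and $\nabla\ell_x(x)=0$. Hence $F(y)-F(x)\ge-C|y-x|^2$, and symmetry gives the first part of (2.3).

It follows that $F(y)-\ell_x(y)\le C|y-x|^2$. Since $\lambda_i(x)\ge\varepsilon$, we get $0\le F(y)-f_{\alpha_i(x)}(y)\le C|y-x|^2$ for each $i$. Taylor's formula now yields

$$|\langle\nabla f_{\alpha_i(x)}(x),y-x\rangle|\le C|y-x|^2,$$

and 1) gives the second part of (2.3).

For $i\notin J$, (2.1) and (2.2) imply

$$\varepsilon\rho_i(x,y)^2\le\Delta_i(x,y)\le\Lambda\rho_i(x,y)|y-x|,\tag{2.7}$$

whence (2.5).

It remains to prove (2.4). In the concave case, (2.2) gives

$$\begin{aligned}2\max_i\Delta_i(x,y)&\ge[F(y)-\ell_x(y)]+[F(x)-\ell_y(x)]\\&=[\ell_x(x)-\ell_x(y)]+[\ell_y(y)-\ell_y(x)]\ \ge\ \frac\varepsilon2|y-x|^2.\end{aligned}$$

The last step uses 3), (2.3) and the equicontinuity of the Hessians.

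In the nondegenerate case, we use stationarity at $y$ and the equalities $P_x\nabla f_{\alpha_i(x)}(x)=0$ to obtain

$$\Big|P_x\sum_i\lambda_i(y)\big(\nabla f_{\alpha_i(x)}(y)-\nabla f_{\alpha_i(x)}(x)\big)\Big|\le\Lambda\max_i\rho_i(x,y).$$

For small diameters, the vector on the left differs from $P_xH(x)P_x(y-x)$ by at most $\varepsilon|y-x|/4$, and $|P_x(y-x)|\ge|y-x|/2$. By 3), $|y-x|\le C\max_i\rho_i(x,y)$. Together with (2.7) this gives (2.4). □

We now state the main result.

**Theorem 2.3:** *Under Assumption 2.1, for $0\le k\le n$,*

$$\dim_P\Sigma_k\le\min\{k+1,n-k\}\,s,\qquad\dim_PF(\Sigma_k)\le\tfrac12\min\{k+1,n-k\}\,s.$$

*In particular, the set $\Sigma:=\bigcup_k\Sigma_k$ of nondegenerate stationary points satisfies*

$$\dim_P\Sigma\le\lceil n/2\rceil s,\qquad\dim_PF(\Sigma)\le\tfrac12\lceil n/2\rceil s.\tag{2.8}$$

**Proof:** Fix $s'>s$ and a set $\Gamma$ from Lemma 2.2, and put $m:=n-k$. By (2.3), the upper box dimension of $F(\Gamma)$ is at most half that of $\Gamma$. So it suffices to bound the latter by $\min\{k+1,m\}s'$.

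By (2.2) and (2.4), $|y-x|\le L^2\max_i\rho_i(x,y)$. With (2.6), this gives the bound $(k+1)s'$.

For the bound $ms'$, let $0<\delta<1/2$ and let $A\subset\Gamma$ have mutual distances at least $\delta$. We shall show that

$$|A|\le C\big(\delta^{-s'}\log(1/\delta)\big)^m,\tag{2.9}$$

with $C$ independent of $A$ and $\delta$. Fix a small $\kappa\in(0,1/(2L^3))$, to be specified in terms of $L$ and $m$. First divide $A$ into a bounded number of classes of diameter at most $\kappa$. We now describe a way of subdividing a class $A'$ with at least two points.

For $x\in A'$, let $y$ be a nearest other point of $A'$, and put $r=r(x):=|y-x|$. Choose $i=i(x)$ with $\Delta_i(x,y)\ge r^2/L$, and define

$$g:=g^i_{xy},\qquad u(x):=\frac{y-x}{r},\qquad\xi(x):=\frac{\nabla g(x)}{r}.$$

By (2.5), $\|g\|_B\le L^2r$. Taylor's formula therefore gives

$$|\xi(x)|\le L^2,\qquad\langle\xi(x),u(x)\rangle\ge\frac1L-L^2\kappa\ge\frac1{2L}.\tag{2.10}$$

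Subdivide $A'$ so that any two distinct points $x,z$ of the same part satisfy

$$i(x)=i(z)=:i,\qquad\rho_i(x,z)\le\kappa\delta,\qquad|\xi(x)-\xi(z)|\le\kappa,\qquad r(x)\le\kappa|z-x|.\tag{2.11}$$

The first three requirements need at most $C\delta^{-s'}$ parts, by (2.6) and (2.10).

For the fourth, sort the points by the integer $j$ with $2^{-j-1}<r(x)\le2^{-j}$. There are $O(\log(1/\delta))$ possible values. Points with the same $j$ are more than $2^{-j-1}$ apart, so each has only a bounded number of such points within distance $2^{-j}/\kappa$. A greedy colouring with a bounded number of colours separates all these pairs. Altogether we need at most $C\delta^{-s'}\log(1/\delta)$ parts.

Let $x\ne z$ lie in the same part, and let $y,r,g$ be attached to $x$ as above. Since $\alpha_i(z)$ is active at $z$, (2.2) and (2.11) give

$$g(z)\le f_{\alpha_i(z)}(z)-f_{\alpha_i(x)}(z)\le L\kappa\delta|z-x|\le L\kappa r|z-x|.$$

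Also $-g(x)\le L^2r^2\le L^2\kappa r|z-x|$. Hence

$$\langle\xi(x),z-x\rangle\le\frac{g(z)-g(x)}r+L^2|z-x|^2\le3L^2\kappa|z-x|.$$

The same holds with $x$ and $z$ interchanged. Since $|\xi(x)-\xi(z)|\le\kappa$, we obtain the two-sided estimate

$$|\langle\xi(x),z-x\rangle|\le4L^2\kappa|z-x|.\tag{2.12}$$

Carry out this subdivision $m$ times, leaving singletons unchanged. The number of resulting classes is bounded by the right side of (2.9). We claim that all of them are singletons.

Otherwise there is a point $x$ whose successive classes $A_0\supset A_1\supset\dots\supset A_m$ all have at least two points. For $1\le a\le m+1$, let $\xi_a,u_a$ be the vectors attached to $x$ in $A_{a-1}$, and consider the matrix

$$\big(\langle\xi_a,u_b\rangle\big)_{a,b=1}^{m+1}.$$

By (2.10), its entries are at most $L^2$ in absolute value, and its diagonal entries are at least $1/(2L)$. If $b>a$, then $u_b$ points from $x$ to another point of $A_a$. By (2.12), the entries above the diagonal are thus at most $4L^2\kappa$ in absolute value.

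Replace each $u_b$ by $P_xu_b$. By (2.3), this changes each entry by at most $L^3\kappa$. The new determinant is therefore at least $(2L)^{-m-1}-C(L,m)\kappa$, which is positive if $\kappa$ was chosen small enough. But the $m+1$ vectors $P_xu_b$ lie in the $m$-dimensional space $T(x)$, so this determinant is zero. The contradiction proves (2.9).

Finally, (2.8) follows because $\max_k\min\{k+1,n-k\}=\lceil n/2\rceil$. □

The reduction to $m$ of the indices has a polyhedral analogue in Weibel's theorem on Minkowski sums of many polytopes [19].

For concave multipliers the growth condition can be relaxed.

**Theorem 2.4:** *Under Assumption 2.1, the following hold for every $q\ge0$.*

*(i) $\dim_P\Sigma_{k,q}\le\min\{k+1,n-k+q\}\,s$.*

*(ii) If $k\ge n-1$, then $\dim_P\Sigma_{k,q}\le(n-k)s$.*

*(iii) The packing dimension of $F(\Sigma_{k,q})$ is at most half of these bounds. If $k\ge n-2$, then $F(\Sigma_{k,q})$ has Lebesgue measure zero.*

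**Proof:** Let $\Gamma$ be as in Lemma 2.2, and let $A\subset\Gamma$ have mutual distances at least $\delta$.

(i) The bound $(k+1)s'$ did not use (2.5). For the other bound, first divide $A$ into at most $C\delta^{-qs'}$ parts on which $\rho_i\le\delta/(2L^2)$ for all $i\in J$. By (2.2), distinct points $x,y$ of one part satisfy $\Delta_i(x,y)<|y-x|^2/L$ for $i\in J$. Thus the index $i(x)$ in the preceding proof never belongs to $J$, and (2.9) applies to each part.

(ii) If $k=n$, then $T(x)=\{0\}$, and (2.3) shows that $\Gamma$ is finite.

Let $k=n-1$. After a finite splitting we may assume that $\operatorname{diam}\Gamma\le1/(12L)$ and that, for a fixed unit vector $e$, each line $T(x)$ contains a vector $\tau(x)$ with $\langle\tau(x),e\rangle=1$ and $|\tau(x)|\le3/2$. Put $h(x,y):=\langle y-x,e\rangle$. By (2.3),

$$|y-x-h(x,y)\tau(x)|\le3L|y-x|^2.$$

Hence $|y-x|\le2|h(x,y)|$. Interchanging $x$ and $y$ and adding, we also get $|\tau(y)-\tau(x)|\le C|h(x,y)|$.

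Write $x\prec y$ if $h(x,y)>0$; this is a total order on $\Gamma$. For $x\preceq u\prec v\preceq z$ and $g\in C^2(B)$, the preceding estimates give

$$\frac{g(v)-g(u)}{h(u,v)}=\langle\nabla g(x),\tau(x)\rangle+O\big(\|g\|_B\,h(x,z)\big).\tag{2.13}$$

For $x\prec y$, define $b_i(x,y):=\Delta_i(x,y)/h(x,y)\ge0$. Suppose that $x\prec y\preceq z$ and that the $i$-th indices of these points are within $\eta$ of each other. Applying (2.13) to the three terms of $g^i_{xz}=g^i_{xy}+g^i_{yz}$, we find a constant $C_1\ge1$ such that

$$b_i(x,z)\ge b_i(x,y)-C_1\eta\,h(x,z).\tag{2.14}$$

Moreover, (2.2) and (2.4) give

$$b_i(x,z)\le2L\eta,\qquad\max_jb_j(x,z)\ge h(x,z)/L.\tag{2.15}$$

Fix $M>2$ and put $\eta_l:=M^{-l-1}/(C_1L)$ for $l\ge0$. Each finite set $\alpha_i(A)$ has nested partitions whose level $l$ consists of at most $CM^{ls'}$ cells of diameter at most $\eta_l$. Here $C$ may depend on $M$, but not on $l$, $A$ or $\delta$. To construct them, choose maximal $\eta_l/4$-separated subsets $Z_l$, so that $Z_l=\alpha_i(A)$ for large $l$. Map each point of $Z_{l+1}$ to a nearest point of $Z_l$, and take the fibres of the composed maps.

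We again subdivide $A$ into classes. A class carries levels $l_1,\dots,l_n$, and its $i$-th indices all lie in one cell of level $l_i$. Say that the class has *slope at least $\sigma$* if

$$\max_i\frac{b_i(x,z)}{\eta_{l_i}}\ge\sigma\quad\text{for all }x\prec z\text{ in the class}.\tag{2.16}$$

Start with the classes defined by the cells of level $0$. By (2.15), they have slope at least $\delta$.

Given a class of slope at least $\sigma$, let $i(x)$ attain the maximum in (2.16) for $x$ and its successor $y$ in the class. For the last point choose $i(x)$ arbitrarily. Subdivide according to $i=i(x)$ and the cell of level $l_i+1$ containing $\alpha_i(x)$, and raise $l_i$ by one.

Each new class has slope at least $M\sigma/2$. Indeed, let $x\prec z$ belong to it, so that $y\preceq z$. If $C_1h(x,z)\le\sigma/2$, then (2.14), with the old value of $l_i$, gives

$$b_i(x,z)\ge\frac\sigma2\,\eta_{l_i}=\frac{M\sigma}2\,\eta_{l_i+1}.$$

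Otherwise (2.15) shows that the maximum in (2.16) is at least $h(x,z)/(L\eta_0)=C_1Mh(x,z)>M\sigma/2$.

By (2.15), a class with two points cannot have slope greater than $2L$. So all classes are singletons after $j$ steps, where $j$ is the least integer with $(M/2)^j\delta>2L$. Since the partitions are nested, a final class is determined by the sequence of chosen values of $i$ and by its $n$ final cells, whose levels add up to $j$. Hence $|A|\le Cn^jM^{js'}$.

The upper box dimension of $\Gamma$ is thus at most $(\log n+s'\log M)/\log(M/2)$. Letting $M\to\infty$ and $s'\downarrow s$ proves (ii).

(iii) The first assertion follows from (2.3). Let $k\ge n-2$. After a finite splitting, $\Gamma$ has small diameter and all $T(x)$ are close to one subspace of dimension at most two. By (2.3), the projection onto this subspace is bi-Lipschitz on $\Gamma$.

Thus $F(\Gamma)=\varphi(E)$, where $E\subset\mathbb R^2$ and $|\varphi(a)-\varphi(b)|\le C|a-b|^2$ on $E$. By Whitney's extension theorem [18, Ch. VI], $\varphi$ extends to a $C^{1,1}$ function whose gradient vanishes on $E$. The critical values of a $C^{1,1}$ function on $\mathbb R^2$ have measure zero [3]. □

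**Corollary 2.5:** *Suppose, in addition to Assumption 2.1, that all Hessians $\nabla^2f_\alpha(x)$ are negative definite. If $n\le3$, then (2.8) holds for the set of all stationary points. For any $n$, the set of all stationary values has measure zero if $(n-2)s<2$.*

**Proof:** Every multiplier is concave, so Theorem 2.4 applies with $q=k+1$. For the first assertion use (i) when $k\le n-2$ and (ii) otherwise. For the second use (iii), which gives dimension at most $(n-2)s/2<1$ when $k\le n-3$ and measure zero otherwise. □

**Examples**

1. Nonsingularity cannot be omitted from the first bound in (2.8). If $Q$ is a single point and $f_\alpha$ is constant, then the growth condition holds and every point is stationary.

2. The growth condition cannot be omitted from it either. Let $n\ge4$, and let $a_1,\dots,a_{n-1}$ be the vertices of a simplex in $\mathbb R^{n-2}$ with $\sum a_i=0$. Let $B_i\subset[0,1]$ consist of the numbers whose binary digits vanish outside the positions congruent to $i$ modulo $n$. On $\mathbb R\times\mathbb R\times\mathbb R^{n-2}$ define

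$$f_{i,b}(u,v,z):=\langle a_i,z\rangle+(b-u)v\qquad(1\le i\le n-1,\ b\in B_i).$$

Here $s=1/n$. All indices are active at $(u,0,0)$. If $u$ is the mean of numbers $b_i\in B_i$, then equal weights give a multiplier of order $n-2$. Its critical subspace projects isomorphically onto the $(u,v)$-plane, and its Hessian is the nonsingular form $-2uv$. These points form a set of dimension $(n-1)s>\lceil n/2\rceil s$.

## 3. Sharpness of the Bounds

Sums of Cantor sets are a familiar source of counterexamples to Sard's theorem (see [11]). We need a version with prescribed dimension which survives nonlinear perturbation.

**Lemma 3.1:** *Let $p\ge1$ be an integer and $0<s<1$. There are a compact set $\Theta\subset[0,1]$ of Hausdorff and box dimension $s$ and functions $w_1,\dots,w_p:\Theta\to[0,1]$ such that*

$$|w_i(\theta)-w_i(\theta')|\le16|\theta-\theta'|^2,\tag{3.1}$$

*and such that the following holds. If $V\in C^1([0,1]^p)$ has all partial derivatives in $[1,1.1]$, then the set*

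$$\{V(w_1(\theta_1),\dots,w_p(\theta_p))\mid\theta_1,\dots,\theta_p\in\Theta\}$$

*has Hausdorff dimension at least $ps/2$ when $ps<2$, and contains an interval when $ps\ge2$.*

**Proof:** For $t\ge1$ put

$$N_t:=10(t+t_0),\qquad r_1:=\frac1{2N_1},\qquad r_{t+1}:=2^pN_t^{-1/s}r_t,\qquad e_{t,i}:=(2/N_t)^ir_t^2.$$

As $s<1$, we can take the integer $t_0$ so large that $4N_{t+1}r_{t+1}\le r_t$ for all $t$. Let $\Theta$ consist of the sums $\theta=\sum_tj_tr_t$ with digits $j_t\in\{0,\dots,N_t\}$, and define $w_i(\theta):=\sum_tj_te_{t,i}$.

If two digit sequences first differ at position $t$, then $|\theta-\theta'|\ge r_t/2$ and $|w_i(\theta)-w_i(\theta')|\le4r_t^2$. This proves (3.1). With $S_t:=\sum_{u\le t}\log N_u$, we have

$$t=o(S_t),\qquad S_{t+1}/S_t\to1,\qquad\log(1/r_t)=(1+o(1))S_t/s.\tag{3.2}$$

The $\exp((1+o(1))S_t)$ cylinders of level $t$ have diameters at most $r_t/2$ and mutual distances at least $r_t/2$. Counting them and applying the mass distribution principle [8] shows that both dimensions of $\Theta$ equal $s$.

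Now list the digits of $\theta_1,\dots,\theta_p$ in lexicographic order of $(t,i)$. Call $e_{t,i}$ the *step* and $N_te_{t,i}$ the *range* of the digit $(t,i)$. For $i\ge2$, the range is twice the preceding step. For the digit $(t+1,1)$, it is twice the preceding step multiplied by $2^pN_t^{p-2/s}$.

Suppose that $ps\ge2$. Then every range after the first is at least twice the preceding step. Take $v\in[V(0),V(0)+N_1e_{1,1}]$. Choose the digits successively, each as large as possible subject to $V\le v$, with the later digits set to zero. If the deficit $v-V$ is at most the range before a digit is chosen, then afterwards it is at most $1.1$ times the step, and hence at most the next range. The deficit tends to zero, so $v$ is attained.

Suppose that $ps<2$. For $t_0$ large, every range after the first is at most twice the preceding step. The sum of all ranges following a step $e$ is then at most $3e$. Allow only digits divisible by $10$, chosen independently and uniformly. Two choices first differing at $(t,i)$ give values of $V$ at distance at least $(10-3.3)e_{t,i}\ge e_{t,p}$.

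An interval shorter than $e_{t,p}$ therefore has probability at most $\prod_{u\le t}(N_u/10)^{-p}$. By (3.2) and the mass distribution principle, the set of values has Hausdorff dimension at least $ps/2$. □

**Theorem 3.2:** *Let $0\le k<n$, $0<s<1$ and $p:=\min\{k+1,n-k\}$. There are a compact set $Q\subset\mathbb R$ with $\dim_PQ=s$ and quadratic functions $f_\alpha$ on $\mathbb R^n$ satisfying Assumption 2.1 such that $\Sigma_k$ has Hausdorff dimension $ps$. Moreover, $F(\Sigma_k)$ has Hausdorff dimension $ps/2$ if $ps<2$, and contains an interval if $ps\ge2$.*

**Proof:** Write the variable as $(x,z)\in\mathbb R^{n-k}\times\mathbb R^k$. Let $a_1,\dots,a_{k+1}$ be the vertices of a simplex in $\mathbb R^k$ with $\sum a_i=0$. Let $Q$ consist of $p$ separated translates of $\Theta$ and $k+1-p$ further points, and put

$$\begin{aligned}f_{i,\theta}(x,z)&:=\langle a_i,z\rangle-|x|^2+(k+1)\big(2\theta x_i-\theta^2+w_i(\theta)/32\big)&&(i\le p,\ \theta\in\Theta),\\f_i(x,z)&:=\langle a_i,z\rangle-|x|^2&&(p<i\le k+1).\end{aligned}$$

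Take $x=(\theta_1,\dots,\theta_p,0,\dots,0)$ with $\theta_i\in\Theta$. By (3.1),

$$2\theta\theta_i-\theta^2+w_i(\theta)/32\le\theta_i^2+w_i(\theta_i)/32-\tfrac12(\theta-\theta_i)^2.$$

So the maximum over the $i$-th copy of $\Theta$ is attained at $\theta_i$, with quadratic growth.

The map $z\mapsto(\langle a_i,z\rangle)_i$ is onto the space of vectors with zero sum. Hence some $z$ makes the maxima of the $k+1$ groups equal. At this point $(x,z)$, the corresponding gradients are affinely independent and have mean zero. The critical subspace projects isomorphically onto the $x$-space, so the Hessian is negative definite on it. Thus $(x,z)\in\Sigma_k$, and averaging the active functions gives

$$F(x,z)=\frac1{32}\sum_{i\le p}w_i(\theta_i).$$

These points project onto $\Theta^p$, which has Hausdorff dimension $ps$. The lower bounds now follow from Lemma 3.1, and the upper bounds from Theorem 2.3. □

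Taking $k=\lceil n/2\rceil-1$ shows that the factor in (2.8) is best possible for every $n$. Since $2/\lceil n/2\rceil<1$ for $n\ge5$, we also obtain

**Corollary 3.3:** *Let $n\ge5$ and $s_0\ge0$. The nondegenerate stationary values have measure zero in every problem $(P)$ satisfying Assumption 2.1 and $\dim_PQ\le s_0$ if and only if $s_0<2/\lceil n/2\rceil$.*

## 4. A Mathematical Program with Distance Constraints

Let $Q\subset\mathbb R^n$ be compact, let $f$ be locally Lipschitz, and for $t>0$ consider

$$(MP_t)\qquad\text{minimize }f(x)\quad\text{subject to }|x-\alpha|\ge t\ \ (\forall\alpha\in Q).$$

Put $f_\alpha(x):=-|x-\alpha|^2$. Assumption 2.1 holds, and every multiplier is concave. A point $x\notin Q$ is stationary exactly when it lies in the convex hull of its nearest points in $Q$. These are the *critical points* of the distance function.

Call a nearest point $\alpha$ of $x$ *nonfocal* if, for some $\mu>1$, it is a locally nearest point of $Q$ to $\alpha+\mu(x-\alpha)$. This means that

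$$2\langle x-\alpha,\beta-\alpha\rangle\le|\beta-\alpha|^2/\mu$$

for $\beta\in Q$ near $\alpha$, which is precisely the growth condition.

Let $W$ be the set of distances from $Q$ of all critical points. Let $W_0\subset W$ come from those critical points all of whose nearest points are nonfocal.

**Theorem 4.1:** *Let $Q\subset\mathbb R^n$ be compact and $s=\dim_PQ$. Then*

$$\dim_PW_0\le\tfrac12\lceil n/2\rceil s.$$

*If $n\le3$, the same bound holds for $W$. For any $n$, the set $W$ has measure zero if $(n-2)s<2$.*

**Proof:** Apply Theorem 2.3 and Corollary 2.5, and note that $v\mapsto\sqrt{-v}$ is locally Lipschitz for $v<0$. □

In even dimensions $n\ge4$ the bound is attained. We perturb Lenz's configuration of orthogonal circles, which was used for finite sets in [7].

**Theorem 4.2:** *Let $n\ge4$, $p:=\lfloor n/2\rfloor$ and $0<s<1$. There is a compact set $Q\subset\mathbb R^n$ with $\dim_PQ=s$ for which $W_0$ has Hausdorff dimension at least $ps/2$ if $ps<2$, and contains an interval if $ps\ge2$.*

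*Consequently, for even $n\ge6$, the set $W_0$ has measure zero for all compact $Q$ with $\dim_PQ\le s_0$ if and only if $s_0<4/n$.*

**Proof:** Take $\Theta$ and $w_i$ from Lemma 3.1, an orthonormal basis $(v_j)$ of $\mathbb R^n$, and a small $\varepsilon>0$. Define

$$R_i(\theta):=\sqrt{1+\varepsilon w_i(\theta)},\qquad\gamma_i(\theta):=R_i(\theta)(\cos\theta\,v_{2i-1}+\sin\theta\,v_{2i}),\qquad Q:=\bigcup_{i\le p}\gamma_i(\Theta).$$

The maps $\gamma_i$ are bi-Lipschitz, so $\dim_PQ=s$.

Fix $\theta_1,\dots,\theta_p\in\Theta$, write $R_i:=R_i(\theta_i)$ and $\alpha_i:=\gamma_i(\theta_i)$, and put

$$c:=\frac{p-2}{\sum_iR_i^{-2}},\qquad\lambda_i:=\frac{1-cR_i^{-2}}2,\qquad x:=\sum_i\lambda_i\alpha_i.$$

Then $\sum\lambda_i=1$ and $\lambda_i=1/p+O(\varepsilon)$. Since the $\alpha_i$ are orthogonal, for every $i$ we have

$$|x-\alpha_i|^2=|x|^2+c=\frac14\Big(\sum_jR_j^2-\frac{(p-2)^2}{\sum_jR_j^{-2}}\Big).\tag{4.1}$$

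For $\theta\in\Theta$ and $R:=R_i(\theta)$,

$$|x-\gamma_i(\theta)|^2-|x-\alpha_i|^2=(R-R_i)(R+R_i-2\lambda_iR_i)+2\lambda_iRR_i\big(1-\cos(\theta-\theta_i)\big).$$

By (3.1), the first term is $O(\varepsilon|\theta-\theta_i|^2)$. For small $\varepsilon$, the whole expression is therefore at least $|\theta-\theta_i|^2/(2p)$. Thus the nearest points of $x$ are exactly $\alpha_1,\dots,\alpha_p$, they are all nonfocal, and $x$ is critical.

Regard (4.1) as a function of $(w_1,\dots,w_p)\in[0,1]^p$. Its partial derivatives are $\varepsilon\big((p-1)/p^2+O(\varepsilon)\big)$. For small $\varepsilon$, a constant multiple of this function satisfies the hypothesis of Lemma 3.1. This proves the first assertion. The second follows from the first, with $s=4/n$, and Theorem 4.1. □

We return to the constrained program.

**Corollary 4.3:** *Suppose either that $(n-2)s<2$, or that $\lceil n/2\rceil s<2$ and all nearest points of critical points are nonfocal. Then for almost every $t>0$, each $x$ with $\operatorname{dist}(x,Q)=t$ admits a direction $v$ such that*

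$$\langle\alpha-x,v\rangle<0\quad(\forall\alpha\in Q_0(x)).\tag{4.2}$$

*If such an $x$ is a local minimizer of $(MP_t)$, then there are finitely many $\alpha_i\in Q_0(x)$ and $\mu_i\ge0$ with*

$$0\in\partial f(x)+\sum_i\mu_i(\alpha_i-x),$$

*where $\partial f$ is Clarke's subdifferential.*

**Proof:** By Theorem 4.1, $W$ has measure zero. For $t\notin W$, the origin does not belong to the compact convex set $\operatorname{co}(Q_0(x)-x)$, and separation gives (4.2). Clarke's Fritz John rule [5], applied to the constraint $F(x)\le-t^2$, gives the stated inclusion with a nonnegative factor in front of $\partial f(x)$. By (4.2), this factor is not zero. □

Condition (4.2) implies the qualification in [12, Assumption 4.1 (ii)] with $C=\mathbb R^n$.

**Remark 4.4:** Two questions are not settled here. First, we do not know whether the growth condition can be dropped for all concave multipliers when $n\ge4$; Example 2 uses an indefinite Hessian. In particular, the threshold $4/n$ is proved for $W_0$ only. Second, in odd dimensions the factor $\lceil n/2\rceil$ is sharp for general data, but our Euclidean examples reach only $\lfloor n/2\rfloor$.
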